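# Embedded Eigenvalues for the Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Metropolis chain for the uniform law on $[-1,1]$ with steps of size $h$. The proposal density $\varphi$ is even, smooth and positive on $[-1,1]$, and zero outside. The essential spectrum of the chain is $[0,1/2]$. We construct eigenvalues embedded in it, for suitably chosen and arbitrarily small $h$. As $h\to0$, the embedded eigenvalues accumulate in $]0,1/2[$ exactly on the closure of the set of values $\hat\varphi(\xi)$ with $\xi>0$ and $\hat\varphi'(\xi)>0$. For the uniform proposal, the limit set of all eigenvalues is $[-0.2172\ldots,\,0.1283\ldots]\cup[1/2,1]$. In that case the Weyl law of Diaconis and Lebeau cannot be extended below $1/2$.

## Contents

1. Introduction
2. The operator, the results, and an overview
3. The symbol $\hat\varphi$ and its roots
4. Standing waves on the half line
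5. Embedded eigenvalues on the interval
6. The virial estimate

## 1 Introduction

A point moves in $[-1,1]$ by random steps of size at most $h$, and it stays in place whenever a step would take it outside. This is the Metropolis algorithm for one hard disc in one dimension. Its transition operator $K_h$ is a truncated convolution plus multiplication by the rejection probability. The second term produces the essential spectrum $[0,1/2]$.

Diaconis and Lebeau ([DL09]) gave a precise description of the eigenvalues of $K_h$ in a small fixed interval $[1-\delta_1,1]$. They point to the continuous and embedded spectrum as the difficult part of the problem, and their convergence theorem is proved by avoiding it. Computation gives little direct information on this part, since every discretization has only eigenvalues ([DN04]).

This paper finds where eigenvalues occur in the whole spectrum as $h\to0$. For uniform steps there are three regimes on the positive axis. Eigenvalues fill $[1/2,1]$. They disappear from every compact subset of $]0.1283\ldots,1/2[$, so the description in ([DL09]) cannot be continued past $1/2$. Below $0.1283\ldots$, which is the height of the first positive side lobe of $\sin\xi/\xi$, they return: for suitable step sizes there are exact $L^2$ eigenfunctions, and their eigenvalues are dense in $[0,0.1283\ldots]$. The same rule, read from the graph of $\hat\varphi$, applies to every even proposal that is smooth and positive on its support $[-1,1]$.

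The main work is the construction of the embedded eigenvalues. The proposal is given and only $h$ may be adjusted. We make no genericity assumption.

Section 2 states the results, reviews earlier work and outlines the argument. Section 3 studies the roots of $\hat\varphi(\zeta)=\lambda$, and section 4 treats the half line. The eigenvalues are constructed in section 5. Section 6 shows that there are asymptotically no others.

## 2 The operator, the results, and an overview

### A. The Metropolis operator

Throughout, $\varphi$ is an even probability density which vanishes outside $[-1,1]$, and whose restriction to $[-1,1]$ is smooth and strictly positive. This is the class of ([DL09]), except that interior zeros are allowed there. Set
$$\hat\varphi(\zeta)=\int e^{-iz\zeta}\varphi(z)\,dz,\qquad -\nu_0=\min_{\mathbb R}\hat\varphi,\qquad \varphi_h(x)=h^{-1}\varphi(x/h).$$
For $0<h\le 1/2$, the Metropolis operator on $L^2(-1,1)$ is
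$$K_hf(x)=m_h(x)f(x)+\int_{-1}^1\varphi_h(x-y)f(y)\,dy,\qquad m_h(x)=1-\int_{-1}^1\varphi_h(x-y)\,dy. \tag{2.1}$$
It is self-adjoint, its spectrum lies in $[-\nu_0,1]$, and its essential spectrum is $[0,1/2]$ ([DL09], section 5). Theorem 5.1 of that paper provides a small $\delta_1>0$ such that the eigenvalues in $[1-\delta_1,1]$ are simple and satisfy a quantization rule with exponentially small error. In particular, for $0<\delta\le\delta_1$,
$$\#\{\text{eigenvalues of }K_h\text{ in }[1-\delta,1]\}\sim\frac1{\pi h}\,\big|\{\xi\in\mathbb R:\hat\varphi(\xi)\ge1-\delta\}\big|. \tag{2.2}$$

The top of the spectrum has since been studied on Lipschitz domains ([DLM11]), on domains with cusps ([Mic21]), and in the setting of nonlocal dispersal ([Tad26]). Chepelianskii, Majumdar, Schawe and Trizac ([CMST23]) solve the eigenvalue equation explicitly for uniform $\varphi$ and $h\ge2/3$. For $h>1$ they find an eigenvalue of infinite multiplicity, which comes from an interval on which $m_h$ is constant. That mechanism is absent here, because $m_h$ takes each value in $]0,1/2[$ at only two points.

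On the whole space, convolution operators with potentials are treated in ([KMV16]) and ([BPZ22]). For related nonlocal operators, embedded eigenvalues are excluded under suitable conditions in ([ILS21]), and are produced by designing the potential in ([LS16]). We know of no earlier proof that (2.1) has, or does not have, an eigenvalue in $]0,1/2[$ for small $h$.

### B. Results

Define
$$U=\{\xi>0:\hat\varphi'(\xi)>0\},\qquad B=\overline{\hat\varphi(U)}. \tag{2.3}$$
By lemma 3.1, $B$ is a finite union of compact intervals, and it contains $[-\nu_0,\varepsilon_0]$ for some $\varepsilon_0>0$. The following theorem therefore gives embedded eigenvalues for every $\varphi$ in our class.

**Theorem 2.1** *Let $J\subset B\,\cap\,]0,1/2[$ be a nonempty open interval and let $\varepsilon>0$. There exist $c,h_0>0$ with the following property. For every $h\in\,]0,h_0]$ there are at least $c/h$ distinct points $\lambda\in J$, each of which is an eigenvalue of $K_{h'}$ for some $h'=h'(\lambda)$ with*
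$$|1/h'-1/h|\le\varepsilon .$$

Thus a window of step sizes of length about $\varepsilon h^2$ already produces as many embedded eigenvalues, in order of magnitude, as are counted in (2.2). The set $B$ cannot be enlarged.

**Theorem 2.2** *There is a constant $C$, depending only on $\varphi$, such that for all $h\in\,]0,1/2]$ every eigenvalue $\lambda\in\,]0,1/2[$ of $K_h$ satisfies*
$$\operatorname{dist}(\lambda,B)\le Ch^2 .$$

**Corollary 2.3** *A real number is the limit of eigenvalues of $K_{h_k}$ along some sequence $h_k\to0$ if and only if it belongs to $B\cup[1/2,1]$.*

For the uniform proposal, $\hat\varphi(\xi)=\sin\xi/\xi$ and
$$B=[\cos\xi_1,\cos\xi_2]=[-0.2172\ldots,\ 0.1283\ldots],$$
where $\xi_1<\xi_2$ are the first two positive roots of $\tan\xi=\xi$. If $1/2<\delta<\delta'<0.87$ and $h$ is small, theorem 2.2 leaves no eigenvalue in $[1-\delta',1-\delta]$. Formula (2.2) would give order $1/h$ of them. So in this case $\delta_1$ cannot exceed $1/2$.

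At the other extreme, let $\varphi$ be concentrated near $\pm1$, so that $\hat\varphi(\pi)<0$ and $\hat\varphi(2\pi)>1/2$. Then $B\supset[0,1/2]$, and the embedded eigenvalues obtained as $h$ varies are dense in the whole essential spectrum.

Theorem 2.1 makes no assertion about a prescribed $h$. We do not know whether the step sizes carrying an embedded eigenvalue form a countable set, nor whether the exponent $2$ in theorem 2.2 is optimal.

### C. An overview of the proof

Put $\ell=1/h$ and $z=(x+1)/h\in[0,2\ell]$. Near $z=0$ the eigenvalue equation reads
$$(\lambda-m)f=\varphi*f,\qquad m(z)=\int_z^\infty\varphi .$$
As in ([DL09]), we solve it on the half line and then match the two ends. For $0<\lambda<1/2$ the factor $\lambda-m$ vanishes at a point $z_\lambda$. An $L^2$ solution must therefore satisfy the additional condition $\varphi*f(z_\lambda)=0$.

Suppose that $\hat\varphi(\xi)=\lambda$ has $n$ positive roots, all simple. We show that the half line solutions asymptotic to sums of the corresponding waves form a space of dimension exactly $n-1$. Symmetry about $z=\ell$ imposes $n$ real conditions. A normalized real solution has $n-2$ parameters, and $\lambda$ and $\ell$ supply two more. The count balances when $n\ge3$, which is the case on $B$.

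The matching equations contain exponentially small errors, so we need a nondegenerate zero of their leading part. It is obtained from three facts:

- a positivity identity on the half line;
- the nonvanishing of one reflection coefficient;
- the linear independence of the roots as functions of $\lambda$.

The last two are proved by continuing $\lambda$ to $i\infty$. Equidistribution of the phases and a degree argument then give exact eigenfunctions.

Trapping by the interference of several modes goes back to Friedrich and Wintgen ([FW85]). Rigorous constructions for the Helmholtz equation are in ([ZLL25]) and ([CP18]); the latter also tunes a large length together with the frequency. Both assume that certain coupling coefficients do not vanish, and ([ZLL25]) also assumes a transversal crossing. Here the corresponding properties are proved. Theorem 2.2 uses the finite dilation proof of the virial theorem due to Weidmann ([Wei67]), with an added boundary term.

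Two classical results are used.

**Krein's theorem** ([Kre58]). Let $k\in L^1(\mathbb R)$ and $\lambda\ne0$, and assume that $\lambda-\hat k$ has no real zero. Then $f\mapsto\lambda f-k*f$ is Fredholm on $L^2$ of a half line. Its index is the winding number of $\lambda-\hat k$, up to a sign fixed by the conventions.

**The Luzin–Privalov theorem** ([Koo98]). A holomorphic function on a half disc which has nontangential limit $0$ on a subset of positive measure of the diameter vanishes identically.

## 3 The symbol $\hat\varphi$ and its roots

The function $\hat\varphi$ is entire, even, and real on $\mathbb R$. Two integrations by parts give
$$\hat\varphi(\zeta)=2\varphi(1)\frac{\sin\zeta}{\zeta}+O\big(e^{|\operatorname{Im}\zeta|}|\zeta|^{-2}\big),\qquad|\zeta|\ge1. \tag{3.1}$$
Since $z\varphi(z)$ has bounded variation, $\xi\hat\varphi'(\xi)$ is bounded on $\mathbb R$.

**Lemma 3.1** *The set $B$ is a finite union of nondegenerate compact intervals, and it contains $[-\nu_0,\varepsilon_0]$ for some $\varepsilon_0>0$. Let $0<\lambda<1$.*

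*(i) If $\lambda\notin B$, then $\hat\varphi-\lambda$ has exactly one positive zero, where it changes sign from $+$ to $-$.*

*(ii) If $\lambda\in B$ is not a critical value of $\hat\varphi$, the positive zeros are $\eta_1<\dots<\eta_n$, with $n\ge3$ odd and $(-1)^j\hat\varphi'(\eta_j)>0$.*

*Proof.* By (3.1), $\hat\varphi$ tends to $0$ at $+\infty$ and changes sign infinitely often. After attaining its minimum, it therefore takes some value $\varepsilon_0>0$. Every noncritical intermediate value is taken with positive slope, so $B\supset[-\nu_0,\varepsilon_0]$. The components of $U$ are bounded and locally finite, and all but finitely many are mapped into $[-\nu_0,\varepsilon_0]$. This proves the first assertion.

If $\lambda\notin B$, then $\hat\varphi$ is strictly decreasing near each positive zero of $\hat\varphi-\lambda$, which gives (i). In (ii) the slopes alternate in sign, the first and last are negative, and at least one is positive. $\square$

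For the rest of this section and in sections 4 and 5, fix $J$ as in theorem 2.1. The entire function $\hat\varphi$ has countably many critical values. Choose $\lambda_0\in J$ such that none of them lies on the ray $\lambda_0+i[0,\infty[$. Put
$$\omega_j=(-1)^j\eta_j,\qquad\text{so that}\qquad \hat\varphi'(\omega_j)>0,\quad \omega_n=-\eta_n .$$

By (3.1) and Rouché's theorem, there are $\gamma>0$ and a small disc $D$ centred at $\lambda_0$ with the following properties. The $\omega_j$ extend to holomorphic roots of $\hat\varphi(\zeta)=\mu$ for $\mu\in D$, and $|\operatorname{Im}\omega_j|<\gamma/2$. The numbers $\pm\omega_j(\mu)$ are distinct and simple, and they are the only roots in $|\operatorname{Im}\zeta|\le\gamma$. Finally, $I_0=D\cap\mathbb R\subset J$.

One has $\omega_j'>0$ on $I_0$, and a root cannot be real when $\mu$ is not. Hence $\operatorname{Im}\omega_j(\mu)>0$ for $\operatorname{Im}\mu>0$.

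**Lemma 3.2** *The $\omega_j$ continue analytically along the ray $\mu=\lambda_0+it$, $t\ge0$, and*
$$s_j:=-i\omega_j(\mu)=(1+o(1))\log t,\qquad t\to\infty. \tag{3.2}$$
*The functions $1,\omega_1,\dots,\omega_n$ are linearly independent on $I_0$.*

*Proof.* Let $M(s)=\hat\varphi(is)=\int e^{sz}\varphi(z)dz$. By (3.1), $M(s)=\varphi(1)s^{-1}e^s(1+o(1))$ uniformly as $\operatorname{Re}s\to+\infty$. Cauchy's estimate gives $M'/M\to1$. For $A$ large, $G=\log M$ is thus holomorphic on $\Pi=\{\operatorname{Re}s>A\}$ and satisfies $|G'-1|\le1/2$. In particular $G$ is injective.

Also $|M(s)|\le e^{\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$. The inverse $\psi$ of $G$ therefore satisfies $|\psi'|\le2$ and $\operatorname{Re}\psi(\tau)\ge\operatorname{Re}\tau$. These bounds allow it to be continued along every path in $\Pi$, so it is defined on all of $\Pi$. For $|\mu|>e^A$, the roots of $M(s)=\mu$ with $\operatorname{Re}s>0$ are exactly
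$$\psi(\log\mu+2\pi il),\qquad l\in\mathbb Z .$$

If $|\hat\varphi(\zeta)|\ge\lambda_0$ and $|\zeta|$ is large, then $|\operatorname{Im}\zeta|>A$ by (3.1), and so $|\hat\varphi'(\zeta)|\ge\lambda_0/2$. A root followed along the ray cannot therefore escape to infinity at finite $t$. The ray contains no critical value, so the $\omega_j$ continue along it, remain distinct, and stay in the upper half plane. For large $t$ we get $s_j=\psi(\log\mu+2\pi il_j)$ with distinct integers $l_j$. Since $\psi'(\tau)\to1$ as $\operatorname{Re}\tau\to\infty$, (3.2) follows.

Suppose that a nontrivial combination $\sum c_j\omega_j$ is constant. By continuation, $\sum c_j\psi(\tau+2\pi il_j)$ is constant on $\Pi$. Fix $\tau\in\Pi$ and put $x_l=\psi(\tau+2\pi il)$. These are distinct roots of $M=e^\tau$, so $|x_l|\to\infty$ as $l\to\pm\infty$. By (3.1), $\operatorname{Re}x_l\to+\infty$. As $\psi$ is Lipschitz and $G'\to1$, it follows that $x_{l+1}-x_l\to2\pi i$.

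The second differences $y_l$ of $x_l$ thus tend to $0$ in both directions, and they satisfy $\sum c_jy_{l+l_j}=0$. A solution of such a recurrence is an exponential polynomial in $l$, and it can tend to $0$ in both directions only if it vanishes. Hence $x_l=x_0+2\pi il$, which contradicts $\operatorname{Re}x_l\to\infty$. $\square$

## 4 Standing waves on the half line

For $f$ on $]0,\infty[$, extended by zero, set
$$Kf=mf+\varphi*f\quad\text{on } ]0,\infty[ .$$
The operator $K$ is bounded and self-adjoint on $L^2(0,\infty)$. We use the spaces
$$X_1=e^{-\gamma z}H^1(1,\infty),\qquad X=L^2(0,1)\oplus X_1,\qquad Y=L^2(0,1)\oplus H^1(1,2),$$
with no matching condition at $z=1$. For $\lambda\in I_0$, let $V_\lambda$ be the space of solutions of $Kf=\lambda f$ of the form
$$f=p+g,\qquad p(z)=\sum_{j=1}^n\big(a_je^{-i\omega_jz}+b_je^{i\omega_jz}\big),\qquad g\in X. \tag{4.1}$$
The amplitudes $a_j,b_j$ are linear functionals of $f$. The function $f$ is real exactly when $g$ is real and $b_j=\bar a_j$ for all $j$.

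We first rewrite the equation in the boundary layer. Let $z_\lambda\in\,]0,1[$ be the point where $m=\lambda$. For $f\in Y$ put $u=(\varphi*f)|_{[0,1]}$. Then
$$u'(z)=\varphi(1)f(z+1)+\int_0^{z+1}\varphi'(z-y)f(y)\,dy,$$
where $\varphi'$ is the derivative inside $]-1,1[$. So $f\mapsto u$ is bounded from $Y$ to $H^2(0,1)$, and compact from $Y$ to $C^1[0,1]$. On $[0,1]$ define
$$H_\lambda f(z)=\frac{u(z)-u(z_\lambda)}{\lambda-m(z)}=\frac{\int_0^1u'(z_\lambda+t(z-z_\lambda))\,dt}{\int_0^1\varphi(z_\lambda+t(z-z_\lambda))\,dt},$$
and set
$$\beta_\lambda f=\big(f|_{]0,1[}-H_\lambda f,\ u(z_\lambda)\big)\in L^2(0,1)\times\mathbb C .$$
The operator $H_\lambda:Y\to L^2(0,1)$ is compact, and $\beta_\lambda$ is norm continuous in $\lambda$. Locally uniformly in $\lambda$,
$$\|\beta_\lambda f\|\le C\big(\|f\|_{L^2(0,1)}+\sup_{[1,2]}|f|\big). \tag{4.2}$$
If $(\lambda-m)f=u$ with $f\in L^2$, then necessarily $u(z_\lambda)=0$. Hence $Kf=\lambda f$ holds on $]0,1[$ if and only if $\beta_\lambda f=0$.

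On $]1,\infty[$ the term $p$ solves the equation. Thus $V_\lambda$ is identified with the kernel of the norm continuous family
$$T_\lambda:\mathbb C^{2n}\times X\to L^2(0,1)\times\mathbb C\times X_1,\qquad T_\lambda(a,b,g)=\big(\beta_\lambda(p+g),\ (\lambda g-\varphi*g)|_{]1,\infty[}\big). \tag{4.3}$$

**Lemma 4.1** *The operator $T_\lambda$ is Fredholm of index $n-1$.*

*Proof.* Let $Wg=\lambda g-\varphi*g$, acting on functions on $]1,\infty[$. On $e^{\mp\gamma z}L^2$ it has the nonvanishing symbol $\lambda-\hat\varphi(\xi\pm i\gamma)$. By Krein's theorem it is Fredholm there, of index $i_\pm$ say.

The two operators are transposes of each other, so $i_+=-i_-$. The argument principle gives $|i_+-i_-|=2n$. The decaying space is densely contained in the growing one, so it gives the smaller kernel and the larger cokernel. Hence $i_+=-n$.

Convolution with $\varphi$ gains one derivative. So $g\in e^{-\gamma z}L^2$ and $Wg\in X_1$ imply $g\in X_1$. As $X_1$ is dense in $e^{-\gamma z}L^2$, the operator $W$ also has index $-n$ on $X_1$.

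Apart from compact terms, $2n$ scalar unknowns and one scalar equation, $T_\lambda$ is the triangular operator $(g_0,g_1)\mapsto(g_0,\,Wg_1-\varphi*g_0)$ on $L^2(0,1)\oplus X_1$. Its index is therefore $-n+2n-1$. $\square$

For locally integrable $u,v$ on $\mathbb R$ define the flux
$$[u,v]_Z=\iint_{x<Z<y}\varphi(y-x)\big(v(x)u(y)-u(x)v(y)\big)\,dx\,dy .$$
Its derivative in $Z$ is $v\,(\varphi*u)-u\,(\varphi*v)$. If $\hat\varphi(\zeta)=\hat\varphi(\zeta')$, the flux of $e^{i\zeta z}$ and $e^{-i\zeta'z}$ is both constant and proportional to $e^{i(\zeta-\zeta')Z}$. Computing the case $\zeta=\zeta'$ directly, we get
$$[e^{i\zeta z},e^{-i\zeta'z}]_Z=\begin{cases}0,&\zeta\ne\zeta',\\ 2i\int_0^1t\varphi(t)\sin(\zeta t)\,dt=-i\hat\varphi'(\zeta),&\zeta=\zeta'.\end{cases} \tag{4.4}$$

**Proposition 4.2** *For every $\lambda\in I_0$, the operator $T_\lambda$ is onto, and $f\mapsto(a_1,\dots,a_{n-1})$ is an isomorphism from $V_\lambda$ to $\mathbb C^{n-1}$.*

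*Proof.* Extend $f\in V_\lambda$ by zero and let $r=\lambda f-\varphi*f$. Then $r=mf$ for $z>0$ and $r=-\varphi*f$ for $z<0$. Put $v_j=\hat\varphi'(\omega_j)>0$.

For $\tau\ge0$, integrate the derivative of $[f(\cdot+\tau),\bar f\,]_Z$ over $\mathbb R$, and use (4.4) at $Z=+\infty$. This gives
$$\begin{aligned}&\int_0^\infty\big(m(z)-m(z+\tau)\big)f(z+\tau)\bar f(z)\,dz-\int_{-\tau}^0f(z+\tau)\,\overline{\varphi*f}(z)\,dz\\&\qquad=-i\sum_jv_j\big(e^{i\omega_j\tau}|b_j|^2-e^{-i\omega_j\tau}|a_j|^2\big).\end{aligned}$$
At $\tau=0$ we obtain
$$\sum_jv_j\big(|b_j|^2-|a_j|^2\big)=0. \tag{4.5}$$

Near $0^+$ the function $f=(\varphi*f)/(\lambda-m)$ is continuous, and $\varphi*f(0)=(\lambda-\frac12)f(0^+)$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives
$$\sum_jv_j\omega_j\big(|a_j|^2+|b_j|^2\big)=\int_0^1\varphi|f|^2+\big(\tfrac12-\lambda\big)|f(0^+)|^2 .$$
Subtracting $\eta_n$ times (4.5), we find
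$$\sum_jv_j(\eta_n+\omega_j)|a_j|^2\ \ge\ \sum_jv_j(\eta_n-\omega_j)|b_j|^2+\int_0^1\varphi|f|^2. \tag{4.6}$$
The coefficient of $|a_n|^2$ is zero, and every coefficient on the right is positive.

Suppose $a_1=\dots=a_{n-1}=0$. By (4.6), $b=0$ and $f=0$ on $]0,1[$. By (4.5), $a_n=0$. Hence $f\in L^2(\mathbb R)$ and $r=0$, so $(\lambda-\hat\varphi)\hat f=0$ and $f=0$.

The map in the statement is therefore injective, and $\dim\ker T_\lambda\le n-1$. Both assertions now follow from lemma 4.1. $\square$

Proposition 4.2 leaves open the possibility that the last pair of waves is absent from every element of $V_\lambda$. The next result excludes this for almost every $\lambda$.

**Proposition 4.3** *Let $f_\lambda\in V_\lambda$ be the solution with $a_1=\dots=a_{n-2}=0$ and $a_{n-1}=1$. For almost every $\lambda\in I_0$, its amplitudes $a_n,b_n$ are not both zero.*

*Proof.* For $\zeta\in\mathbb C$, the function
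$$\Phi(z,\zeta)=(K-\hat\varphi(\zeta))e^{i\zeta z}=m(z)e^{i\zeta z}-\int_0^\infty\varphi(z+y)e^{-i\zeta y}\,dy$$
is supported in $[0,1]$. For $\mu\in D$ with $\operatorname{Im}\mu>0$, set
$$e_j=e^{-i\omega_j(\mu)z},\qquad\Phi_j=\Phi(\cdot,-\omega_j(\mu)),\qquad\Psi=e_n-(K-\mu)^{-1}\Phi_n,$$
and
$$\sigma(\mu)=\int_0^\infty\Phi_{n-1}\Psi\,dz .$$
The function $\sigma$ is holomorphic on the upper half of $D$. By lemma 3.2 it continues along the ray $\mu=\lambda_0+it$.

*Step 1: $\sigma$ is not identically zero.* On the ray, $e_j=e^{s_jz}$ and $\Phi_j=me^{s_jz}+O(1)$. By (3.2), both have size at most $t^{1+o(1)}$ on $[0,1]$. Also $\|(K-\mu)^{-1}\|\le1/t$. With $S=s_{n-1}+s_n$ we get
$$\sigma=\int_0^1m(z)e^{Sz}\,dz+O(t^{1+o(1)}).$$
Since $m(1)=0$ and $m'(1^-)=-\varphi(1)$, integration by parts shows that the integral is $\varphi(1)S^{-2}e^S(1+o(1))$. Its modulus is $t^{2+o(1)}$. So $\sigma\ne0$ for large $t$.

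*Step 2: boundary values.* Suppose that $a_n=b_n=0$ for $f_\lambda$, and that $\lambda$ is not an $L^2$ eigenvalue of $K$. We show that $\sigma$ has nontangential limit $0$ at $\lambda$. Keep the amplitudes $b_j$ and the remainder $g$ of $f_\lambda$ fixed, and put
$$u_\mu=\sum_{j<n}b_je^{i\omega_j(\mu)z}+g,\qquad\rho_\mu=(K-\mu)(e_{n-1}+u_\mu).$$
The map $\mu\mapsto\rho_\mu$ is holomorphic from $D$ to $e^{-\gamma z}L^2$, and it vanishes at $\mu=\lambda$. For $\operatorname{Im}\mu>0$ one has $u_\mu\in L^2$.

We claim that
$$\int\big((K-\mu)u_\mu\big)\,e_n=\int u_\mu\Phi_n .$$
For the term $g$ this is Fubini's theorem. For the term $e^{i\omega_jz}$, the difference of the two sides is $[e^{i\omega_jz},e^{-i\omega_nz}]_0$, which vanishes by (4.4) because $j<n$.

The operator $K$ is symmetric for the bilinear pairing on $L^2$, so the claim gives $\int((K-\mu)u_\mu)\Psi=0$. Hence $\sigma(\mu)=\int\rho_\mu\Psi$, and near $\lambda$
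$$|\sigma(\mu)|\le C|\mu-\lambda|\,\big(1+\|(K-\mu)^{-1}\Phi_n\|\big).$$
As $\mu\to\lambda$ nontangentially, $\Phi_n$ converges in $L^2$. The operators $(\mu-\lambda)(K-\mu)^{-1}$ stay bounded, and by the spectral theorem they tend strongly to $0$, since $\lambda$ is not an eigenvalue. Thus $\sigma(\mu)\to0$.

The operator $K$ has at most countably many eigenvalues. The proposition follows from the two steps and the Luzin–Privalov theorem. $\square$

## 5 Embedded eigenvalues on the interval

Let $V_\lambda^{\mathbb R}$ be the space of real elements of $V_\lambda$. It has real dimension $n-1$. Write $\omega=(\omega_1,\dots,\omega_n)$. For $f\in V_\lambda^{\mathbb R}$ and $\theta\in\mathbb R^n$ set
$$\mathcal A(f,\theta)=\big(\operatorname{Im}(e^{i\theta_j}b_j(f))\big)_{1\le j\le n}.$$
The $j$-th component vanishes exactly when $a_j=e^{2i\theta_j}b_j$. In particular, $\mathcal A(f,\ell\omega)=0$ says that the function $p$ in (4.1) satisfies $p(2\ell-z)=p(z)$.

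**Proposition 5.1** *For almost every $\lambda\in I_0$ there are $\theta_*\in\mathbb R^n$, an affine hyperplane $E\subset V_\lambda^{\mathbb R}$ not containing $0$, and $f_*\in E$, such that the map*
$$E\times\mathbb R^2\to\mathbb R^n,\qquad(f,x,y)\mapsto\mathcal A\big(f,\ \theta_*+x\,\omega'(\lambda)+y\,\omega(\lambda)\big) \tag{5.1}$$
*vanishes at $(f_*,0,0)$ and has invertible differential there.*

*Proof.* If $N_1,N_2\in\mathbb Z^n$ are linearly independent, so are the analytic functions $N_1\cdot\omega$ and $N_2\cdot\omega$, by lemma 3.2. Their Wronskian therefore has isolated zeros. Take $\lambda$ outside the zeros of all these Wronskians, and such that the conclusion of proposition 4.3 holds.

For $w\in\mathbb C^{n-2}$ consider the linear system on $V_\lambda$
$$a_j=w_jb_j\quad(j\le n-2),\qquad a_{n-1}=1. \tag{5.2}$$
Its determinant $\Delta(w)$ is a polynomial, and $\Delta(0)\ne0$ by proposition 4.2. Its solution $f(w)$ is rational in $w$, and $f(0)=f_\lambda$.

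Let $\mathbb T=\{|w_1|=\dots=|w_{n-2}|=1\}$. A nonzero polynomial is nonzero on a dense open subset of $\mathbb T$. If $w\in\mathbb T$ and $\Delta(w)\ne0$, the first $n-2$ equations of (5.2) define a complex line which is stable under conjugation. This line is spanned by a real solution, so $|a_k|=|b_k|$ on it for every $k$.

Now $a_{n-1}(f(w))=1$, and $(a_n,b_n)(f(0))\ne(0,0)$. It follows that for $k=n-1$ and $k=n$, neither $a_k(f(w))$ nor $b_k(f(w))$ vanishes identically. For these two values of $k$ define the rational functions
$$R_k(w)=\frac{a_k(f(w))}{b_k(f(w))},\qquad\alpha_{kj}(w)=\frac{w_j\,\partial_{w_j}R_k}{R_k},$$
and let
$$\mathcal D(w)=\det\Big(\ \omega_k-\sum_{j\le n-2}\alpha_{kj}(w)\,\omega_j\ ,\quad\omega_k'-\sum_{j\le n-2}\alpha_{kj}(w)\,\omega_j'\ \Big)_{k=n-1,\,n}.$$

We claim that $\mathcal D\not\equiv0$. Take $w_j=t^{\kappa_j}$, with positive and rationally independent exponents $\kappa_j$, and let $t\downarrow0$. Along this curve every nonzero polynomial has a single dominant monomial. Hence each $\alpha_{kj}$ converges to an integer. So $\mathcal D$ converges to the Wronskian at $\lambda$ of two independent integer combinations of the $\omega_j$. This is nonzero by the choice of $\lambda$, which proves the claim.

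Choose $w_*\in\mathbb T$ at which $\Delta$, $\mathcal D$ and the four amplitudes above are all nonzero. Let $f_*$ be a real generator of the corresponding line. Let $E$ be any affine hyperplane through $f_*$ which avoids $0$. Choose $\theta_*$ with
$$e^{2i\theta_{*j}}=w_{*j}\quad(j\le n-2),\qquad e^{2i\theta_{*k}}=R_k(w_*)\quad(k=n-1,n).$$
Then $\mathcal A(f_*,\theta_*)=0$.

At this point, the differential of $\mathcal A|_{E\times\mathbb R^n}$ in the variables $(f,\theta_{n-1},\theta_n)$ is block triangular and invertible. Indeed, the first $n-2$ components are linear in $f$ with common kernel $\mathbb Rf_*$, and for the last two components
$$\partial_{\theta_k}\mathcal A_k=e^{i\theta_{*k}}b_k(f_*)\ne0 .$$
The zero set of $\mathcal A|_{E\times\mathbb R^n}$ is thus locally a manifold parametrized by $\theta_1,\dots,\theta_{n-2}$, and its tangent space is the kernel of the differential. On this manifold $e^{2i\theta_k}=R_k(e^{2i\theta_1},\dots,e^{2i\theta_{n-2}})$. Its tangent vectors therefore satisfy
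$$\dot\theta_k=\sum_{j\le n-2}\alpha_{kj}(w_*)\dot\theta_j,\qquad k=n-1,n .$$
If $\dot\theta=x\omega'+y\omega$, then $\mathcal D(w_*)\ne0$ forces $x=y=0$, and then $\dot f=0$. The differential of (5.1) is injective between spaces of dimension $n$, and so it is invertible. $\square$

*Proof of theorem 2.1.* Fix a point $\lambda_*\in I_0$ given by proposition 5.1, together with $\theta_*$, $E$ and $f_*$. All spaces below are replaced by their real parts.

*Step 1: an exact matching condition.* For $\ell\ge2$ and $g\in X$, write $\tilde g(z)=g(2\ell-z)$. Modify (4.3) to
$$T_{\lambda,\ell}(a,b,g)=\big(\beta_\lambda(p+g+\tilde g),\ (\lambda g-\varphi*g)|_{]1,\infty[}\big).$$
By (4.2) and the embedding $H^1\subset C^{1/2}$, this operator is norm continuous in $(\lambda,\ell)$, and $\|T_{\lambda,\ell}-T_\lambda\|\le Ce^{-2\gamma\ell}$ for $\lambda$ near $\lambda_*$. Suppose that
$$T_{\lambda,\ell}(a,b,g)=0,\qquad\operatorname{Im}\big(e^{i\ell\omega_j(\lambda)}b_j\big)=0\quad(1\le j\le n). \tag{5.3}$$
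Then $F=p+g+\tilde g$ is symmetric about $\ell$ on $[0,2\ell]$. Each of its three terms satisfies $\lambda u=\varphi*u$ on $]1,2\ell-1[$. On $]0,1[$ the eigenvalue equation holds because $\beta_\lambda F=0$, and on $]2\ell-1,2\ell[$ it holds by symmetry. So if $F\ne0$, the function $x\mapsto F(\ell(x+1))$ is an eigenfunction of $K_{1/\ell}$ with eigenvalue $\lambda$.

By proposition 4.2, $T_{\lambda_*}$ has a bounded right inverse $Q$. For $\lambda$ near $\lambda_*$ and $\ell$ large, set
$$P_{\lambda,\ell}=\mathrm{Id}-Q\,(T_{\lambda,\ell}Q)^{-1}T_{\lambda,\ell}.$$
This operator takes values in $\ker T_{\lambda,\ell}$ and is continuous in $(\lambda,\ell)$. Its restriction to $V^{\mathbb R}_{\lambda_*}=\ker T_{\lambda_*}$ tends to the identity as $(\lambda,\ell)\to(\lambda_*,\infty)$. It remains to solve the $n$ scalar equations of (5.3) with $(a,b,g)=P_{\lambda,\ell}f$ and $f\in E$.

*Step 2: solving the scalar equations.* Choose a closed ball $\Omega\subset E\times\mathbb R^2$ about $(f_*,0,0)$ on which $|x|,|y|\le\min(1,\varepsilon)$. Take it so small that (5.1) has no zero on $\partial\Omega$ and has degree $\pm1$. Let $\delta>0$ be small, and suppose that $(\lambda',\ell')$ satisfies
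$$|\lambda'-\lambda_*|<\delta,\qquad\ell'>1/\delta,\qquad\operatorname{dist}\big(\ell'\omega(\lambda')-\theta_*,\,2\pi\mathbb Z^n\big)<\delta. \tag{5.4}$$
Put $\lambda=\lambda'+x/\ell'$ and $\ell=\ell'+y$. By Taylor's formula, uniformly on $\Omega$,
$$\ell\omega(\lambda)=\theta_*+x\,\omega'(\lambda_*)+y\,\omega(\lambda_*)+O(\delta)\pmod{2\pi\mathbb Z^n}.$$
The continuous map
$$(f,x,y)\mapsto\Big(\operatorname{Im}\big(e^{i\ell\omega_j(\lambda)}\,b_j(P_{\lambda,\ell}f)\big)\Big)_{1\le j\le n}$$
therefore tends to (5.1) uniformly on $\Omega$ as $\delta\to0$. For small $\delta$ it has nonzero degree, and hence a zero in $\Omega$. This zero solves (5.3).

On $\Omega$ the amplitude vector of $f$ is bounded away from zero, by proposition 4.2. The same holds for $P_{\lambda,\ell}f$. Thus $\|p\|_{L^2(0,2\ell)}\ge c\sqrt\ell$, while $\|g\|_{L^2}$ stays bounded. So $F\ne0$ for small $\delta$.

Fix such a $\delta$, small enough that $[\lambda_*-2\delta,\lambda_*+2\delta]\subset I_0$. We have shown that each pair satisfying (5.4) gives an eigenvalue $\lambda\in J$ of some $K_{1/\ell}$, with
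$$|\lambda-\lambda'|\le1/\ell',\qquad|\ell-\ell'|\le\varepsilon. \tag{5.5}$$

*Step 3: counting.* For $N\in\mathbb Z^n\setminus\{0\}$, the analytic function $N\cdot\omega$ is nonconstant by lemma 3.2. Hence
$$\int_{\lambda_*-\delta}^{\lambda_*+\delta}e^{i\ell'N\cdot\omega(\lambda')}\,d\lambda'\to0\qquad(\ell'\to\infty).$$
By Weyl's criterion, the curves $\lambda'\mapsto\ell'\omega(\lambda')$ equidistribute in $\mathbb R^n/2\pi\mathbb Z^n$. So there is $c>0$ such that, for every large $\ell'$, the set of $\lambda'$ satisfying (5.4) has measure at least $2c$.

By (5.5), this set is covered by intervals of length $2/\ell'$ centred at the eigenvalues obtained. There are therefore at least $c\ell'$ distinct ones. Taking $\ell'=1/h$ and $h'=1/\ell$ proves the theorem. $\square$

## 6 The virial estimate

**1. An identity.** We now centre the rescaled interval at the origin. Let $I=[-\ell,\ell]$ with $\ell=1/h\ge2$, and let $\Lambda=\{\ell-1<|x|<\ell\}$ be the boundary layer. Put $q(x)=m(\ell-|x|)$ on $I$ and $q=1/2$ outside $I$.

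Let $f$ be a real eigenfunction with eigenvalue $\lambda\in\,]0,1/2[$, extended by zero. Set $dP=|\hat f(\xi)|^2d\xi/2\pi$. Since $\lambda\ne1/2$, the restriction of $f$ to $I$ is continuous near $\pm\ell$.

**Lemma 6.1** *One has*
$$\int\xi\hat\varphi'(\xi)\,dP=\int_Ixq'(x)f(x)^2\,dx+\ell\big(\tfrac12-\lambda\big)\big(f(\ell)^2+f(-\ell)^2\big). \tag{6.1}$$

*Proof.* Let $Lu=qu+\varphi*u$ on $L^2(\mathbb R)$. Then $(L-\lambda)f=f_{\rm out}$, where $f_{\rm out}=1_{\mathbb R\setminus I}\,(\varphi*f)$. Let $S_tf(x)=e^{t/2}f(e^tx)$. The $S_t$ are unitary and $L$ is self-adjoint, so
$$\langle f_{\rm out},\,S_{-t}f-S_tf\rangle=\big\langle(S_tLS_{-t}-L)S_tf,\,f\big\rangle .$$

For $t>0$, $S_tf$ is supported in $I$. Also $\varphi*f(\pm\ell)=(\lambda-\frac12)f(\pm\ell)$. The left side is therefore
$$t\,\ell\big(\lambda-\tfrac12\big)\big(f(\ell)^2+f(-\ell)^2\big)+o(t).$$
The operator $S_tLS_{-t}$ is multiplication by $q(e^tx)$ plus the Fourier multiplier $\hat\varphi(e^{-t}\xi)$. The difference quotients of these functions at $t=0$ are uniformly bounded. They converge almost everywhere to $xq'(x)$ and $-\xi\hat\varphi'(\xi)$. Dividing by $t$ and letting $t\downarrow0$ gives (6.1). $\square$

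On $\Lambda$ one has $xq'(x)=|x|\varphi(\ell-|x|)$, and $q'=0$ elsewhere. Thus
$$\int\xi\hat\varphi'(\xi)\,dP\ \ge\ (\ell-1)\,\big(\min_{[-1,1]}\varphi\big)\,\|f\|^2_{L^2(\Lambda)}. \tag{6.2}$$

**Remark 6.2** The proof of lemma 6.1 also applies to a Gaussian proposal. One takes for $q$ the rejection probability, extended by a constant outside $I$, and replaces $1/2$ by $q(\ell)$. The left side of (6.1) is then negative, while the right side is positive for $\lambda<q(\ell)$. So for every $h$, the Gaussian chain has no eigenvalue below the top of its essential spectrum.

**2. A proof of theorem 2.2.** Constants now depend only on $\varphi$. Assume that $d=\operatorname{dist}(\lambda,B)>0$, and let $\eta=\eta(\lambda)$ be the root given by lemma 3.1(i). Since $\lambda>\varepsilon_0$, we have $\eta\le C$.

**Lemma 6.3** *For all real $\xi\ne0$,*
$$\xi\hat\varphi'(\xi)\le C\,d^{-1/2}\,\big(\lambda-\hat\varphi(\xi)\big)\big(1-\eta^2/\xi^2\big). \tag{6.3}$$

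*Proof.* Both sides are even, and the right side is nonnegative. We may thus assume $\xi\in U$.

First, $\operatorname{dist}(\eta,U)$ is bounded below independently of $\lambda$. Otherwise a sequence $\eta(\lambda_k)\notin\overline U$, with $\lambda_k\notin B$, would converge to a boundary point of $\overline U$. Such a point is a strict local extremum of $\hat\varphi$. Every value taken near it is also taken on its increasing side, so $\lambda_k\in B$ for large $k$. This is a contradiction. It follows that $|1-\eta^2/\xi^2|\ge c$ on $U$.

Next, consider the component of $B$ containing $\hat\varphi(\xi)$, and let $b$ be its endpoint closest to $\lambda$. Then $b\ge\varepsilon_0$, and
$$|\lambda-\hat\varphi(\xi)|\ \ge\ d+|b-\hat\varphi(\xi)|\ \ge\ 2d^{1/2}|b-\hat\varphi(\xi)|^{1/2}.$$
It suffices to show that $(\xi\hat\varphi')^2\le C|b-\hat\varphi|$ on $U$, for each of the finitely many possible $b$.

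This is clear for large $\xi$. At a point of $\overline U$ where $\hat\varphi=b$, the derivative $\hat\varphi'$ vanishes, since $b$ is not interior to $B$. So $b-\hat\varphi$ vanishes there to some order $k\ge2$, and $(\hat\varphi')^2$ vanishes to order $2k-2\ge k$. The bound follows by compactness. $\square$

It remains to integrate (6.3). Let
$$r=\lambda f-\varphi*f=qf-f_{\rm out}.$$
This function is supported in the two intervals $\ell-1\le|x|\le\ell+1$, and $\|r\|_{L^2}\le C\|f\|_{L^2(\Lambda)}$. In particular $\|f\|_{L^2(\Lambda)}>0$, since $r=0$ would give $(\lambda-\hat\varphi)\hat f=0$.

The integral of $r$ over each of the two intervals vanishes. For the right one, this is the identity
$$\int_\ell^\infty\varphi*f=\int_I m(\ell-y)f(y)\,dy,$$
and the left one is symmetric. Also $\int f=0$, since $f$ is orthogonal to the constant eigenfunction.

Let $f_1$ and $r_1$ be the primitives of $f$ and $r$ which vanish at $-\infty$. Then $f_1$ is supported in $I$, and $r_1=\lambda f_1-\varphi*f_1$ is supported in the same two intervals as $r$. On these intervals $|f_1|+|r_1|\le C\|f\|_{L^2(\Lambda)}$. By Plancherel's formula,
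$$\int(\lambda-\hat\varphi)\big(1-\eta^2/\xi^2\big)\,dP=\langle r,f\rangle-\eta^2\langle r_1,f_1\rangle\le C\|f\|^2_{L^2(\Lambda)}. \tag{6.4}$$
Combining (6.2), (6.3) and (6.4) gives $\ell-1\le Cd^{-1/2}$. Since $\ell-1\ge1/(2h)$, we conclude that $d\le Ch^2$. $\square$

**3. A proof of corollary 2.3.** Let $\mathcal L$ be the set of limits; it is closed. All eigenvalues lie in $[-\nu_0,1]$, and $[-\nu_0,0]\subset B$. So theorem 2.2 gives $\mathcal L\subset B\cup[1/2,1]$. Theorem 2.1 and lemma 3.1 give $B\,\cap\,]0,1/2[\ \subset\mathcal L$.

Finally, let $\lambda\in[-\nu_0,1]\setminus[0,1/2]$, and write $\lambda=\hat\varphi(\xi)$ with $\xi$ real. For a fixed nonzero $\chi\in C_0^\infty(]-1,1[)$, one has $(K_h-\lambda)(\chi e^{ix\xi/h})=O(h)$ in $L^2$. Hence the spectrum of $K_h$ contains a point within $O(h)$ of $\lambda$. For small $h$ this point lies outside the essential spectrum, so it is an eigenvalue. Thus $\lambda\in\mathcal L$, and taking closures completes the proof. $\square$

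## References

[BPZ22] D. Borisov, A. Piatnitski, and E. Zhizhina. On spectra of convolution operators with potentials. arXiv:2201.04511, 2022.

[CMST23] A. Chepelianskii, S. Majumdar, H. Schawe, and E. Trizac. Singular relaxation of a random walk in a box with a Metropolis Monte Carlo dynamics. arXiv:2303.08535, 2023.

[CP18] L. Chesnel and V. Pagneux. From zero transmission to trapped modes in waveguides. arXiv:1812.04964, 2018.

[DL09] P. Diaconis and G. Lebeau. Micro-local analysis for the Metropolis algorithm. *Math. Z.*, 262:411–447, 2009.

[DLM11] P. Diaconis, G. Lebeau, and L. Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. *Invent. Math.*, 185:239–281, 2011.

[DN04] P. Diaconis and J. W. Neuberger. Numerical results for the Metropolis algorithm. *Experimental Mathematics*, 13:207–213, 2004.

[FW85] H. Friedrich and D. Wintgen. Interfering resonances and bound states in the continuum. *Phys. Rev. A*, 32:3231–3242, 1985.

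[ILS21] A. Ishida, J. Lőrinczi, and I. Sasaki. Absence of embedded eigenvalues for non-local Schrödinger operators. arXiv:2109.01564, 2021.

[KMV16] Yu. Kondratiev, S. Molchanov, and B. Vainberg. Spectral analysis of non-local Schrödinger operators. arXiv:1603.01626, 2016.

[Koo98] P. Koosis. *Introduction to $H_p$ Spaces*, 2nd ed. Cambridge University Press, 1998.

[Kre58] M. G. Krein. Integral equations on a half-line with kernel depending upon the difference of the arguments. *Uspekhi Mat. Nauk*, 13(5):3–120, 1958.

[LS16] J. Lőrinczi and I. Sasaki. Embedded eigenvalues and Neumann–Wigner potentials for relativistic Schrödinger operators. arXiv:1605.00196, 2016.

[Mic21] L. Michel. Spectral asymptotics for Metropolis algorithm on singular domains. arXiv:2104.07943, 2021.

[Tad26] M. Tadej. Eigenvalues and eigenfunctions of the non-local dispersal with Neumann-type boundary condition and symmetric kernel. arXiv:2605.25154, 2026.

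[Wei67] J. Weidmann. The virial theorem and its application to the spectral theory of Schrödinger operators. *Bull. Amer. Math. Soc.*, 73:452–456, 1967.

[ZLL25] J. Zhou, W. Lu, and Y. Y. Lu. Existence of Friedrich–Wintgen bound states in the continuum: cavity with a thin waveguide opening. arXiv:2505.12297, 2025.
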